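# Just count: order-robust recurrent models might as well be prefix linear attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory that a recurrent language model needs depends on the order of its context. Arora et al. (2024) analyzed this effect for set disjointness and recall, and proposed two remedies: repeating the prompt, and encoding it with non-causal prefix linear attention (PLA). We ask what these remedies can do for arbitrary tasks.

A PLA encoder only adds up token features. We prove that it is nevertheless universal for tasks that are easy in every order. Suppose that for each order of an $n$-token context over a vocabulary $V$, some recurrent model with $S$ bits of state solves a task. Then the task is solved by $O(S^3\log|V|)$ token lookups followed by at most $S$ counters with increments in $\{-1,0,1\}$. Hence a single PLA encoder with $\mathrm{poly}(S,\log n,\log|V|)$ bits of state solves it exactly in all orders. With zero-error randomness, $O(\log n\log|V|)$ layers suffice. This gives a structure theorem for functions with small read-once branching programs in every variable order, and a linearization theorem for streaming algorithms that never see a deletion.

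The theorem fails as soon as the model may read twice. We give a task that two reads solve in every order with $O(\log^5 n)$ bits, and on which every zero-error PLA encoder, of any depth, needs $\Omega(n)$ bits.

## 1 Introduction

A recurrent model must decide what to keep before it knows what it will be asked. Arora et al. [1] made this precise for set disjointness, where the required memory depends on which set comes first. They proposed JRT-Prompt, which repeats the context, and JRT-RNN, whose encoder uses prefix linear attention.

The second proposal appears to give up a great deal. A general recurrence can gate, overwrite and forget. A PLA encoder layer mixes tokens only by summing their features. Even an order-invariant task can resist this:

$$\underbrace{7\quad 11\quad 1\quad 17\quad 4\quad 9}_{\textbf{Context, in any order}}\ \rightarrow\ \underbrace{17}_{\textbf{Maximum}}$$

For $n$ numbers from $[n]$, a recurrence uses $\lceil\log n\rceil$ bits, while a single deterministic sum needs $n-1$ bits (Remark B.6). Several layers can find the maximum by binary search, but that solution is specific to the task. *Is there any task that a small recurrent model can solve in every order, and that a small PLA encoder cannot?*

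**Understanding order-robust models.** We show that the answer is no, up to polynomial factors (Theorem 1). Every such task decomposes into two primitives. The first is recall: find a token of the context in a given set, or report that there is none. The second is counting. We assume nothing about the recurrence, and each order may have its own model.

**Using few layers.** With zero-error randomness the encoder can have depth $O(\log n\log|V|)$, independent of $S$ (Theorem 4). It follows that every order-invariant insertion-only streaming algorithm can be made to support deletions, given polylogarithmically many passes.

**Reading twice.** Rereading is polynomially equivalent to PLA when the state at the end of each read does not depend on the order (Proposition 6). If only the final answer has to be order-independent, two reads are exponentially stronger than zero-error PLA (Theorem 7).

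To our knowledge, earlier general results of this kind assume constant memory [2], simulate with an arbitrary nonlinear merge operation [3], or start from an algorithm that already supports inverse updates [4–8]. Our contributions are (1) a polynomial simulation by sums that needs none of these conditions, (2) a shallow version of it, and (3) a separation showing that it does not extend to a second read.

## 2 Background

We give the models here and discuss related work in Appendix A.

**Contexts and data order.** The vocabulary $V$ is partitioned into *fields*. A *template* specifies a number $n_i\ge1$ of tokens for each field $i$, and $n=\sum_i n_i$. A *context* is a multiset with exactly $n_i$ tokens from each field $i$. A *task* is a function $f$ defined on all contexts. We assume $n,|V|\ge2$, take logarithms to base 2, and write $\Lambda=\log(n|V|)$.

A *layout* is a sequence of fields in which field $i$ occurs $n_i$ times. An ordering of a context *follows* the layout if its $t$-th token lies in the $t$-th field. As in [1], a recurrent model with $S$ bits has states in $\{0,1\}^S$, an arbitrary deterministic update function at each position, and an arbitrary readout.

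**Definition (order-robustness).** For an integer $S\ge1$, a task $f$ is *$S$-order-robust* if for every layout there is a recurrent model with $S$ bits that outputs $f(x)$ on every ordering of every context $x$ that follows the layout.

Two cases are of particular interest.

- With one field, $f$ is a permutation-invariant function computed by an $S$-bit model.
- With $n$ fields, $f$ is any function of $n$ named variables that can be computed with $S$ bits in each variable order.

**Counting models and prefix linear attention.** A *counting model* works in layers. Each layer chooses a feature map $g:V\to\mathbb Z^d$ as a function of the earlier totals, and receives the total $\sum_{v\in x}g(v)$. The output is a function of all totals. Each coordinate of a total is a *counter*. Its bit length is fixed in advance and suffices for the sum over any $n$ or fewer tokens. The *state size* is the combined length of all counters in all layers. A *zero-error* model is a distribution over counting models that never answers wrongly, and on each context reports failure with probability at most $1/4$.

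This is the encoder of JRT-RNN with unrestricted tokenwise maps. In the PLA equation of [1], set all queries, keys and decoder values to zero, and set the encoder value of token $v$ to $(g(v),1)$. With the Taylor feature map, position $t$ receives
$$\frac{1}{t+n}\Big(\sum_{v\in x}g(v),\ n\Big).$$
A tokenwise map recovers the total from this vector, and the residual stream retains the token and the earlier totals. Conversely, the state of a purely non-causal linear attention layer with fixed-point features is such a total. Throughout, "PLA encoder" means a counting model.

## 3 Understanding order-robust recurrent models

### 3.1 Recall and counting suffice

A *lookup* names a set $G\subseteq V$. It retrieves one occurrence of a token of $x$ that lies in $G$ and has not been retrieved before, or it reports that none exists.

**Theorem 1.** *Every $S$-order-robust task is computed by a deterministic algorithm of the following form.*

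1. *Make $O(S^3\log|V|)$ adaptive lookups.*
2. *From their answers choose a map $\psi:V\to\{-1,0,1\}^k$ with $k\le S$.*
3. *Evaluate $\sum_{v\in x}\psi(v)$, and output a function of this total and the answers.*

*In particular, the task has a deterministic counting model with state size $O(S^3\log^2|V|\log n)$.*

The proof is in Appendices B.1–B.3, and we outline it here.

A small state forces collisions, so different groups of tokens can be exchanged without changing the answer. If we could subtract tokens, each collision would be a linear relation, and we could take a quotient. Here a collision is usable only when the context contains the tokens involved. The proof finds, inside the context, a small reserve that can supply those tokens on demand.

Say that a block of tokens *absorbs* a pair $\{a,b\}$ if a change from $a$ to $b$ elsewhere, or from $b$ to $a$, can be compensated by rewriting the block. An entropy argument shows that a random block of $O(S)$ tokens absorbs most pairs. The context is not random, so we try to assemble such a block one lookup at a time. A failed lookup also makes progress, because it rules out many tokens. Eventually every pair that remains possible has many absorbing blocks.

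These blocks implement $k\le S$ registers of range $O(S)$. Replacing $a$ by $b$ adds $\psi(a)-\psi(b)$ to the registers. If two contexts have the same total, the increments that turn one into the other sum to zero. The Steinitz lemma orders them so that no register overflows, however long the context is. The two contexts therefore have the same answer.

### 3.2 Consequences

Real-valued models are usually invariant only up to rounding. The proof tolerates this.

**Corollary 2.** *Let $f$ take values in a metric space, and suppose that the model for each layout is accurate only to within $\varepsilon$. Then Theorem 1, and Theorem 4 below, hold with answers accurate to within $24nS\varepsilon$.*

For example, suppose that the output of an $S$-bit model moves by at most $\varepsilon$ when its input is reordered. Taking $f$ to be its output on the sorted input, we get an encoder within $24nS\varepsilon$ of that output.

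The case of $n$ binary fields concerns ordered binary decision diagrams (OBDDs), that is, oblivious read-once branching programs.

**Corollary 3.** *Suppose that $f:\{0,1\}^n\to\{0,1\}$ has a layered OBDD of width at most $W\ge2$ in every variable order. Then $f$ has a decision tree of depth $O(\log^3W\log^2n)$ whose queries return the values of linear forms with coefficients in $\{-1,0,1\}$.*

So polynomial width in all orders implies polylogarithmic query depth.

## 4 A shallow encoder

The lookups in Theorem 1 are sequential. We remove most of this dependence by performing them on random samples of the context (Appendix B.4).

**Theorem 4.** *For every integer $w\ge16$, every $S$-order-robust task has a zero-error counting model with*
$$O\big(\lceil\log_w n\rceil\,\lceil\log_w|V|\rceil\big)$$
*layers. Each layer has $O(w^2S^3\Lambda^2)$ counters of $O(\log(nw))$ bits.*

Taking $w=16$ gives depth $O(\log n\log|V|)$. If $|V|\le\mathrm{poly}(n)$, then for each fixed $\delta>0$, constant depth and state size $O(S^3n^\delta)$ suffice.

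Each layer is a linear sketch, which gives the following consequence.

**Corollary 5.** *Suppose that a deterministic one-pass algorithm with $S$ bits computes an order-invariant function of insertion-only streams of length at most $n$. Then there is a zero-error algorithm with $O(\log n\log|V|)$ passes and $\mathrm{poly}(S,\Lambda)$ bits of state that computes the same function on streams with insertions and deletions. The stream may have any length, provided that it ends in a multiset of at most $n$ tokens.*

## 5 What a second read adds

Consider one recurrent model that reads its input $p$ times, in the same arbitrary order. Call it *canonical* if its state at the end of each read depends only on the context.

**Proposition 6.** *A deterministic counting model with $L$ layers and state size $\ell$ is simulated by a canonical model with $L$ reads and $\ell$ bits. Conversely, a canonical model with $p$ reads and $S$ bits is simulated by a deterministic counting model with state size $O(p^4S^3\Lambda^3)$.*

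For canonical models, then, the two proposals of [1] have the same power up to polynomial factors. Without that restriction they do not.

**Theorem 7.** *For every sufficiently large $n$ there is a task $f:\{0,1\}^n\to\{0,1\}$, presented as tokens $(i,x_i)$, with the following properties.*

1. *One deterministic model with two reads and $O(\log^5n)$ bits computes $f$ in every order.*
2. *Every zero-error counting model for $f$, of any depth, has state size at least $n/200-1$.*

The task is to decide whether $x$ is close to a word of a fixed code. The first read builds an order-dependent summary that identifies the only possible codeword. The second read measures the distance to it. The lower bound is optimal up to a constant. It also allows positional encodings, since each token carries its own index. The proofs are in Appendix B.5.

## 6 Conclusion

If a task is easy for recurrent models in every order, then nonlinear recurrence saves at most a polynomial amount of state over adaptive sums. Reading twice can save exponentially more, but only by passing an order-dependent state from one read to the next.

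These results measure state size. They do not give small parameter counts or a training procedure, and we do not know whether the cubic dependence on $S$ is necessary. The simulation assumes deterministic models that are correct on all contexts of the template. Theorem 7 concerns zero-error, non-causal encoders. It does not cover the causal decoder term of JRT-RNN, and its task becomes easy if errors are allowed. Whether bounded-error encoders can simulate every deterministic two-read model with an order-independent answer remains open.

---

Appendix A discusses related work, and Appendix B contains all proofs.

## A Extended related work

**Commutative computation.** The closest predecessor is Szegedy's theorem [2]. It says that the languages with bounded two-party communication under every partition are exactly those recognized by programs over finite commutative monoids. Theorem 1 is an adaptive counterpart with polynomial dependence on one-way communication. In the bounded regime, one-way and two-way communication are equivalent. Theorem 7 shows that our polynomial statement fails for two-way communication.

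Feldman et al. [3] simulate order-invariant streaming algorithms by mergeable summaries. Their merge operation is arbitrary. We replace it by integer addition, at the cost of adaptivity and polynomial overhead.

**Linearization.** The reductions from streaming to linear sketching in [4–8] assume that updates have inverses. In particular, Kallaugher and Price [7] turn state collisions into linear relations for total functions, and use deletions to apply those relations anywhere. We also start from collisions, and absorbing blocks take the place of deletions. The lifting theorems for XOR functions [9] and AND functions [10] obtain decision trees from protocols when the algebraic form of the function is given in advance.

**Sum pooling.** One sum is universal for functions on sets [11], but in the continuous setting it can require width as large as the set [12]. Our bounds depend on the memory needed by the task, and only polylogarithmically on the context length.

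**Techniques.** Setting aside a small flexible structure is the absorbing method of [13]. Our use of the Steinitz lemma follows its use in integer programming [15]. The reweighting in Appendix B.4 is Clarkson's [16]. The first read in Theorem 7 is the standard merge-and-reduce construction, as in [17].

## B Theoretical results

**Notation.** A *bag* is a multiset of tokens, written additively, and $y_v$ is the multiplicity of $v$ in $y$. The *shape* of a bag is its vector of field counts. A bag is *partial* if its shape is coordinatewise at most the template. Maps on tokens extend additively to bags.

Fix an $S$-order-robust task $f$. For each partial shape, fix a layout that begins with that shape, and a model for that layout. For each bag $y$ of that shape, fix an ordering that follows this beginning. The *label* of $y$ is the state of the model after reading it.

Write $y\sim y'$ if the two bags are partial and have the same shape and label. Each shape has at most $2^S$ classes. A *swap* replaces a context $y+u$ by $y'+u$, where $y\sim y'$. Swaps are reversible. They preserve $f$, because the model can read the same ordering of $u$ after either prefix. These are the only facts about $f$ that we use. Set
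$$m=12S,\qquad K=4S(S+1).$$

### B.1 Finding absorbing blocks

**Definition B.1.** Let $a$ and $b$ be distinct tokens of the same field. A bag $R$ *converts $a$ to $b$* if either $R+a$ is not partial, or
$$R+a\sim R'+b\quad\text{for some bag }R'.$$
It *absorbs* $\{a,b\}$ if it converts $a$ to $b$ and converts $b$ to $a$.

The first alternative only simplifies the counting. Whenever we perform a conversion, $R+a$ will be partial.

**Lemma B.2.** *Let $P$ be a nonempty set of ordered pairs of distinct same-field tokens, closed under reversal. Draw $(a_0,b_0),\dots,(a_m,b_m)$ independently and uniformly from $P$. Then*
$$\Pr[a_1+\dots+a_m\text{ does not convert }a_0\text{ to }b_0]\le\frac{S}{m+1}.$$

*Proof.* Call an index $t$ *rigid* if $\sum_{s\ne t}a_s$ does not convert $a_t$ to $b_t$. Condition on the unordered pairs. Their orientations $\sigma_0,\dots,\sigma_m$ are then independent uniform bits, and the shape of $y=\sum_s a_s$ is fixed. If that shape is not partial, no index is rigid. Otherwise let $Z$ be the label of $y$.

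Suppose that $t$ is rigid under some orientation. Any other orientation with the same label must have the same $\sigma_t$, since otherwise $y\sim R'+b_t$ for some $R'$. So whenever $t$ is rigid, the value of $Z$ determines $\sigma_t$. Hence $H(\sigma_t\mid Z)\le1-\Pr[t\text{ rigid}]$. By independence of the orientations,
$$\sum_t\Pr[t\text{ rigid}]\le\sum_t I(\sigma_t;Z)\le I(\sigma_0,\dots,\sigma_m;Z)\le S.$$
Average over the unordered pairs, and use the symmetry of the $m+1$ indices. ∎

The next algorithm uses conditional expectations to find such blocks in an arbitrary source bag $X$. Given $P$ and a bag $R$ with $t\le m$ tokens, define
$$\Phi_P(R)=\Pr[R+a_{t+1}+\dots+a_m\text{ does not convert }a_0\text{ to }b_0],$$
where the pairs are drawn as in Lemma B.2.

> **Algorithm 1 (Gather).** Start with $A=V$ and an empty list of blocks. Repeat the following attempt.
>
> 1. Let $P$ consist of the ordered pairs of distinct same-field tokens of $A$ that fewer than $K$ listed blocks absorb. If $P$ is empty, stop.
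> 2. Start with the empty bag $R$. Do the following $m$ times.
>    - Look up $G=\{a\in A:\Phi_P(R+a)\le(1+1/m)\Phi_P(R)\}$ in $X$.
>    - If a token is retrieved, add it to $R$. Otherwise remove $G$ from $A$ and abandon the attempt.
> 3. If the attempt was not abandoned, append $R$ to the list.

**Lemma B.3.** *On any source $X$, Gather stops after at most $T=O(S^3\log|V|)$ lookups. Let $Y$ be the bag of all retrieved tokens. At termination:*

1. *the listed blocks are disjoint parts of $Y$;*
2. *every token of $X-Y$ lies in $A$;*
3. *every pair of distinct same-field tokens of $A$ is absorbed by at least $K$ blocks.*

*Proof.* No occurrence is retrieved twice, which gives (1). A set is removed from $A$ only when it contains no unretrieved token, which gives (2). Statement (3) is the stopping condition.

It remains to count attempts. The set $P$ is closed under reversal, never grows, and starts with at most $|V|^2$ pairs.

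If $(a,b)$ is uniform in $P$ and $|R|<m$, then $\mathbb E\,\Phi_P(R+a)=\Phi_P(R)$. By Markov's inequality, at least a $1/(m+1)$ fraction of the pairs have $a\in G$. This also holds when $\Phi_P(R)=0$. An abandoned attempt removes all these pairs from $P$. So there are $O(m\log|V|)$ abandoned attempts.

A completed attempt ends with
$$\Phi_P(R)\le(1+1/m)^m\frac{S}{m+1}<\frac e{12}<\frac14.$$
By closure under reversal, $R$ absorbs at least half of the pairs in $P$.

Fix a power of two $N$, and consider the completed attempts that begin with $N/2<|P|\le N$. Each of them adds an absorbing block to more than $N/4$ pairs of $P$. At most $N$ pairs belong to $P$ during this period, and each leaves once it has $K$ blocks. There are therefore at most $4K$ such attempts.

Summing over $N$ gives $O(K\log|V|)$ completed attempts. Each attempt makes at most $m$ lookups, so the total is $O(m(m+K)\log|V|)=O(S^3\log|V|)$. ∎

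### B.2 From absorbing blocks to counters

We use the following form of the Steinitz lemma.

**Theorem B.4 (Grinberg and Sevastyanov [14]).** *For any norm on $\mathbb R^k$, a finite family of vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $k$.*

**Lemma B.5.** *Let $Y$ be a partial bag containing a list of disjoint blocks. Let $A\subseteq V$ be such that every pair of distinct same-field tokens of $A$ is absorbed by at least $K$ of these blocks. Call a bag $c$* free *if its tokens lie in $A$ and $Y+c$ is partial.*

*Then there are a free bag $\beta$ with $k\le S$ tokens and a map $\psi:V\to\{-1,0,1\}^k$ with the following property. Suppose that $Y_0,y,y'$ are bags over $A$, that $Y_0$ has the shape of $\beta$, and that $Y+Y_0+y$ and $Y+Y_0+y'$ are contexts. If $\psi(y)=\psi(y')$, then these two contexts are joined by at most $12nS$ swaps.*

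*Proof.* In each field that meets $A$, choose a reference token from $A$. Write $z(a)$ for the reference token in the field of $a$.

**Step 1: a basis.** For a sequence $\beta_1,\dots,\beta_j$ of tokens of $A$ and $h\in\{0,1\}^j$, define the bag
$$\beta^h=\sum_{i:h_i=1}\beta_i+\sum_{i:h_i=0}z(\beta_i).$$
Say that the sequence *spans* $a\in A$ if there are $h,h'\in\{0,1\}^j$ and a bag $c$ of at most $S$ tokens such that $a+\beta^h+c$ is free and
$$a+\beta^h+c\ \sim\ z(a)+\beta^{h'}+c.\tag{1}$$
Start from the empty sequence. While there is an unspanned token $a$ for which $a+\beta_1+\dots+\beta_j$ is free, append it. A reference token is never appended, since it satisfies (1) with $h=h'$ and $c$ empty.

Suppose that the length reached $S+1$. The $2^{S+1}$ choices of $h$ give free bags of a single shape, so $\beta^h\sim\beta^{h'}$ for some $h\ne h'$. Let $j$ be the last index at which they differ, say with $h_j=1$. Let $c$ be their common part at indices greater than $j$. Then (1) shows that $\beta_1,\dots,\beta_{j-1}$ span $\beta_j$, a contradiction.

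So the process stops with $k\le S$ tokens. Put $\beta=\beta_1+\dots+\beta_k$. For each $a\in A$ with $a\ne z(a)$ and $a+\beta$ free, fix a relation (1) over the final sequence and set
$$\psi(a)=h'-h.$$
Set $\psi=0$ on all other tokens.

**Step 2: registers.** Every conversion below involves a field that $Y$ does not exhaust. So the block together with the token is partial, and the conversion is given by a swap.

First use at most $k$ blocks to convert the tokens of $Y_0$ to their reference tokens. This turns $Y_0$ into $\beta^0$. We do it in the same way in both contexts and do not touch these blocks again.

Let $M=2S+1$. For each $j\le k$, reserve $2M$ further blocks that absorb $\{\beta_j,z(\beta_j)\}$. In all we take at most $S+2SM=K-S$ blocks, so they can be chosen greedily to be distinct. Every same-field pair in $A$ still has at least $S$ unused absorbing blocks, which we call *spare*.

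Name the blocks reserved for $j$ as $R_1,\dots,R_M$ and $Q_1,\dots,Q_M$. Choose bags $R_i'$ and $Q_i'$ with
$$R_i+\beta_j\sim R_i'+z(\beta_j),\qquad Q_i+z(\beta_j)\sim Q_i'+\beta_j.$$
For an integer $t\in[-M,M]$, let $C_j(t)$ be the sum of these $2M$ blocks, modified as follows. If $t\ge0$, replace $R_1,\dots,R_t$ by their primed versions. If $t<0$, do this to $Q_1,\dots,Q_{|t|}$. For $-M\le t<M$, a single swap performs
$$C_j(t)+\beta_j\ \longleftrightarrow\ C_j(t+1)+z(\beta_j).\tag{2}$$
It uses $R_{t+1}$ if $t\ge0$, and $Q_{|t|}$ if $t<0$.

Let $Y^*$ be the part of $Y$ outside the registers, after the initial conversions. For an integer vector $\mathbf t\in[-M,M]^k$ and a bag $u$ over $A$ with the shape of $y$, define the context
$$\Gamma(\mathbf t,u)=Y^*+\sum_{j=1}^kC_j(t_j)+\beta^0+u.$$
We must join $\Gamma(\mathbf 0,y)$ to $\Gamma(\mathbf 0,y')$.

**Step 3: moving one token into the registers.** Suppose that $\|\mathbf t\|_\infty\le2S$ and $a\in u$. We claim that at most $4S+1$ swaps perform
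$$\Gamma(\mathbf t,u)\ \longleftrightarrow\ \Gamma\big(\mathbf t+\psi(a),\ u-a+z(a)\big).\tag{3}$$
This is trivial if $a=z(a)$. Otherwise $a+\beta$ is free, so $a$ has a chosen relation (1). Since $a+\beta^h+c$ is free, a comparison of shapes shows that $u-a$ contains a bag $\tilde c$ with the shape of $c$. Proceed as follows.

1. Use (2) to turn $\beta^0$ into $\beta^h$. The registers now hold $\mathbf t-h$.
2. Use at most $S$ distinct spare blocks to convert $\tilde c$ to $c$, token by token.
3. Apply (1). This replaces $a+\beta^h$ by $z(a)+\beta^{h'}$ and leaves $c$ in place.
4. Reverse the swaps of item 2, restoring $\tilde c$ and the spare blocks.
5. Use (2) to turn $\beta^{h'}$ into $\beta^0$. The registers now hold $\mathbf t-h+h'$.

All register values stay in $[-M,M]$. This proves (3).

**Step 4: ordering the replacements.** Match the tokens of $y$ and $y'$ within fields, giving pairs $(a_s,a_s')$. The vectors $\psi(a_s)-\psi(a_s')$ have $\ell_\infty$ norm at most $2$ and sum to zero. By Theorem B.4, we can order the pairs so that the partial sums $\mathbf t_s$ satisfy $\|\mathbf t_s\|_\infty\le2k\le2S$.

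Let $u_s$ be $y$ with $a_1,\dots,a_s$ replaced by $a_1',\dots,a_s'$. Apply (3) to $a_s$ in $\Gamma(\mathbf t_{s-1},u_{s-1})$, and to $a_s'$ in $\Gamma(\mathbf t_s,u_s)$. The two resulting contexts are equal, because
$$\mathbf t_{s-1}+\psi(a_s)=\mathbf t_s+\psi(a_s'),\qquad u_{s-1}-a_s=u_s-a_s',\qquad z(a_s)=z(a_s').$$
Chaining these steps joins $\Gamma(\mathbf 0,y)$ to $\Gamma(\mathbf 0,y')$. Including the initial conversions, we use at most $2S+2n(4S+1)\le12nS$ swaps. ∎

### B.3 The deterministic simulation

*Proof of Theorem 1.* Run Gather on $x$, and apply Lemma B.5 to its output. Since $\beta$ is free, $k$ further lookups, each naming a whole field, retrieve a bag $Y_0$ with the shape of $\beta$. Put $y=x-Y-Y_0$. By Lemma B.3, both $Y_0$ and $y$ are bags over $A$.

Evaluate $\psi(x)$, which determines $\psi(y)$. Choose any bag $y'$ over $A$ with the shape of $y$ and with $\psi(y')=\psi(y)$. One exists, namely $y$. Output $f(Y+Y_0+y')$. By Lemma B.5 this equals $f(x)$.

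To implement a lookup, count the tokens of $x$ in $G$ and subtract those already retrieved. If the result is positive, find a token by binary search over $G$. This uses $O(\log|V|)$ counters of $O(\log n)$ bits. The final total uses $O(S\log n)$ bits. ∎

*Proof of Corollary 2.* Define labels using the approximate models. Two contexts related by a swap receive the same output from one such model, so their $f$-values are within $2\varepsilon$. Both simulations output $f$ at a context within $12nS$ swaps of $x$. ∎

*Proof of Corollary 3.* Apply Theorem 1 with tokens $(i,x_i)$ and $S=\lceil\log W\rceil$. Counting the tokens in a set evaluates, up to a known constant, a linear form with coefficients in $\{-1,0,1\}$. The same holds for each coordinate of $\psi$, because $\psi$ vanishes on at least one of the two tokens in each field. ∎

**Remark B.6 (one layer does not suffice).** Consider the maximum of $n$ tokens from $[n]$. Pad each subset of $\{2,\dots,n\}$ to a context using copies of $1$. A deterministic one-layer model with fewer than $n-1$ bits gives two different subsets the same total. Replace their common elements by $1$ in both contexts. The totals are still equal, and the maxima now differ.

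### B.4 The shallow simulation

*Proof of Theorem 4.* We use $r=\lfloor4\log_wn\rfloor+1$ rounds. We maintain integers $d(v)$, initially zero. Let $x'$ denote the part of $x$ not yet retrieved. If $x'$ ever becomes empty, we know $x$ and can answer.

**One round.** Give token $v$ the weight $x'_v\,w^{d(v)}$, and let $W$ be the total weight. Draw
$$N=\big\lceil w\big(T\ln(|V|+1)+\ln(4r)\big)\big\rceil$$
tokens independently, with probability proportional to weight. Let $X$ consist of all copies in $x'$ of the tokens drawn. Run Gather afresh on $X$. This needs no access to the context once $X$ is known. In round $\rho$, call its output $(A_\rho,Y_\rho)$. Remove $Y_\rho$ from $x'$, and increase $d(v)$ by one for each $v\notin A_\rho$.

**The weight grows slowly.** Condition on all earlier rounds. A run of Gather is determined by its lookup answers, so there are at most $(|V|+1)^T$ possible runs. With $x'$ as at the start of the round, each possible run determines a set
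$$B=\{v\notin A_\rho:\ x'_v>(Y_\rho)_v\}.$$
By Lemma B.3(2), the set $B$ of the actual run contains no drawn token.

A fixed set of weight greater than $W/w$ avoids all the draws with probability at most $e^{-N/w}$. By a union bound over the possible runs, the actual $B$ has weight at most $W/w$, except with probability $1/(4r)$. Only tokens in $B$ can gain weight, and by a factor of at most $w$. So the total weight at most doubles.

With probability at least $3/4$ this happens in every round. Then each token $v$ that remains unretrieved satisfies $w^{d(v)}\le2^rn$. Since $w\ge16$,
$$d(v)\le r/4+\log_wn<r/2.$$

**Combining the rounds.** Put $A=\{v:d(v)<r/2\}$ and $Y=\sum_\rho Y_\rho$. Use one counter to check that all unretrieved tokens lie in $A$, and report failure if they do not. Failure has probability at most $1/4$.

If $a,b\in A$, then $d(a)+d(b)<r$, so both lie in some $A_\rho$. If they are distinct and in the same field, then $K$ blocks from that round absorb them. Blocks from different rounds are disjoint parts of $Y$. Hence Lemma B.5 applies whatever the random choices were. We finish as in Theorem 1, and the answer is always correct.

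**Depth and size.** Fix an order on $V$. To draw a token, choose a uniform rank in $\{1,\dots,W\}$ and locate it by $w$-ary search on the weights of intervals of $V$. The weight of an interval $I$ is the total of the feature $w^{d(v)}\mathbf 1[v\in I]$, minus the known contribution of the retrieved tokens. The first layer of the search reveals $W$. The last reveals the token and its multiplicity.

All $N$ searches run in parallel, in $\lceil\log_w|V|\rceil$ layers of $wN=O(w^2S^3\Lambda^2)$ counters. Every total is at most $nw^r\le n^5w$. The bag $Y_0$ is found by at most $S$ parallel unweighted searches, for distinct ranks within the required fields. In all there are at most $(r+1)\lceil\log_w|V|\rceil+2$ layers. ∎

*Proof of Corollary 5.* Add a blank token that the algorithm ignores, and pad every input to length $n$. Apply Theorem 4 with one field and $w=16$, evaluating one layer per pass. A deletion subtracts the feature of its token, and one extra counter gives the number of blanks. Keep each counter modulo a number larger than the range of its final value. Large intermediate values then cause no error. ∎

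### B.5 Reading more than once

*Proof of Proposition 6.* For the first statement, accumulate one layer in each read and keep the earlier totals.

For the converse, let $q_i(x)$ be the state after read $i$, and let $q_0$ be the initial state. Suppose that we have found the values $q_1,\dots,q_{j-1}$ for the given context. Define a task $F$ on all contexts by setting $F(x)=q_j(x)$ if $q_i(x)=q_i$ for all $1\le i<j$, and $F(x)=\bot$ otherwise.

One read with $jS$ bits computes $F$ in every order. It runs reads $1,\dots,j$ in parallel, starts read $i$ from $q_{i-1}$, and checks the final states of the first $j-1$ runs. So Theorem 1 finds $q_j$ with state size $O((jS)^3\Lambda^3)$. Sum over $j\le p$. ∎

*Proof of Theorem 7.* Call $F\subseteq\{0,1\}^n$ a *flat* if it is the intersection of the cube with a real affine subspace. Call it *large* if $|F|\ge2^{n-n/200}$. All distances are Hamming distances.

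**The task.** We claim that there are $J=2n^2$ codewords in $\{0,1\}^n$ such that

- (a) any two are at distance at least $2n/5$, and
- (b) every large flat contains a point within distance $n/10$ of a codeword.

Choose the codewords independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $J^2e^{-n/50}$.

For (b), fix a large flat $F$, and let $\mu$ be the expected distance from a uniform point to $F$. This distance changes by at most one when a coordinate changes. The bounded differences inequality gives
$$2^{-n/200}\le\Pr[\text{distance}=0]\le e^{-2\mu^2/n},$$
so $\mu<n/20$. By Markov's inequality, each codeword is within $n/10$ of $F$ with probability at least $1/2$.

A nonempty flat is the intersection of the cube with the affine hull of at most $n+1$ of its points. So there are at most $2^{n(n+1)}$ nonempty flats, and (b) fails with probability at most $2^{n(n+1)-J}$. This proves the claim for large $n$.

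Let $f(x)=1$ exactly when $x$ is within distance $n/10$ of a codeword. By Hoeffding's inequality, such inputs form at most a $Je^{-0.32n}\le1/4$ fraction of the cube.

**Lower bound.** Take a zero-error counting model with state size $\ell$. Fix its randomness so that it answers on at least $3/4$ of the inputs. It then outputs $0$ on at least half of the cube. Hence some sequence of totals with output $0$ is shared by at least $2^{n-\ell-1}$ inputs.

This sequence determines the features in every layer, and each total is an affine function of $x$. So the inputs that produce the sequence form a flat. All of them have $f=0$, and by (b) the flat is not large. Thus $\ell+1>n/200$.

**Upper bound.** For a codeword $c$, give token $(i,x_i)$ the score $\mathbf 1[x_i\ne c_i]$. The total score is the distance from $x$ to $c$.

Given $2b$ tokens, pair them up and keep a random token from each pair. For a fixed $c$, twice the kept score minus the original score is a sum of $b$ independent, mean-zero terms in $[-1,1]$. By Hoeffding's inequality and a union bound, some choice makes this error at most $\sqrt{2b\ln(4J)}$ in absolute value for every codeword. We *halve* a list by making the first such choice.

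In the first read, keep buffers at levels $0,\dots,\lfloor\log n\rfloor$. A token at level $j$ has weight $2^j$, and new tokens enter at level $0$. Whenever a buffer reaches $2b$ tokens, halve it and move the survivors up one level.

Level $j$ is halved at most $n/(2^{j+1}b)$ times. So at the end, the weighted score of the stored tokens estimates the distance to every codeword with error at most
$$(1+\log n)\,n\sqrt{\frac{\ln(4J)}{2b}}.$$
This is less than $n/10$ for some $b=O(\log^3n)$. The buffers occupy $O(b\log^2n)=O(\log^5n)$ bits.

Select the codeword with the smallest estimate. Suppose that $x$ is within $n/10$ of a codeword $c$. Then the estimate for $c$ is below $n/5$. By (a), every other codeword is at distance at least $3n/10$ from $x$, so its estimate is above $n/5$. Hence $c$ is selected.

In the second read, count the exact distance to the selected codeword, and accept if it is at most $n/10$. This computes $f$ in every order. ∎
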